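\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GL}{\mathrm{GL}(n,\R)}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dict}{\mathcal{D}}
\newcommand{\hX}{\widehat X}
\newcommand{\hY}{\widehat Y}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\title{When Do Sparsity and Statistical Independence Select the Same
Coordinates? A Dimension-Free Bound for the $\ell^0$ Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basis can be adapted to a stochastic process by making the coefficients
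sparse or by making them nearly independent. We give a general condition under
which the two criteria lead to nearly the same coefficients. Let $X$ be any
random vector in $\R^n$. Let $K$ be the mutual information of its coordinates
plus the number of coordinates that are nonzero with probability greater than
$1/3$. We prove the following, with absolute constants:
1) An invertible linear transformation that does not increase the mutual
information returns the coordinates of $X$, up to order, scale and shift, except
for an average of $O(K)$ coefficients per realization;
2) The same holds for one that does not increase the expected number of nonzero
coefficients;
3) In both cases the matrix is a scaled permutation plus a matrix of rank $O(K)$,
outside a set of columns that multiply $O(K)$ nonzero entries of $X$ on average;
4) Hence the coefficients in a sparsest basis and in a least dependent basis
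agree to the same accuracy, and the order $K$ cannot be improved.
No assumption is made on moments, amplitudes, conditioning of the matrix, or the
form of the dependence. Sparsity means exact zeros throughout.
\end{abstract}

\section{Introduction}

Why should a basis chosen to make a signal sparse resemble a basis chosen to
make its coefficients independent? Olshausen and Field (1996) applied the first
criterion to natural images, Bell and Sejnowski (1997) applied the second, and
they found similar functions. Daubechies et al.\ (2009) later argued that two
standard algorithms for independent component analysis succeed on brain images
because they respond to sparsity. In such applications one does not expect any
basis to give exactly independent coefficients, and the dimension is large.

B\'enichou and Saito (2001) looked for the conditions under which the two
criteria choose the same basis. They settled the question for the spike process,
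a unit impulse at a uniformly random position. For $n>2$ no invertible
transformation makes its coordinates independent. For $n\ge5$ the standard basis
is a least dependent orthonormal basis, but so is a Householder reflection in
which every coefficient is nonzero. Among all invertible transformations the
sparsest and the least dependent bases are different. Saito (2001) went on to
study a spike with Gaussian amplitude.

These examples have a common feature. The Householder reflection differs from the
identity by a matrix of rank one, and it acts on the spike process by subtracting
a constant vector. The optimal non-orthogonal transformations only rescale and
shift $n-1$ of the $n$ coordinates. We show that this is an instance of a general
law. Suppose that a process $X$ is written in some basis, let $I(X)$ be the mutual
information of its coordinates, let $m$ be the number of coordinates that are
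nonzero with probability greater than $1/3$, and put $K=I(X)+m$. We prove the
following facts.
\begin{itemize}
\item Every basis that is at least as independent gives the same coefficients, up
to order, scale and shift, with $O(K)$ exceptions per realization on average.
\item So does every basis that is at least as sparse in the expected $\ell^0$
norm.
\item In both cases the change of basis is a scaled permutation plus a matrix of
rank $O(K)$, apart from a set of coordinates that carry $O(K)$ nonzero entries on
average.
\item After subtraction of a constant vector, every least dependent basis is
within $O(K)$ nonzero coefficients of the sparsest of all bases.
\end{itemize}
The constants do not depend on the dimension or on the law of $X$. Thus, if some
basis gives $s$ nonzero coefficients on average and has $K=o(s)$, then both
criteria find these coefficients with $o(s)$ errors. The mutual information
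itself may tend to infinity.

Three lines of earlier work are close to this one. For exactly independent
non-Gaussian coordinates, uniqueness of the independent basis follows from the
Darmois--Skitovich theorem; see Comon (1994). Stability results for that theorem
and for source separation are given by Mahvari and Kramer (2022, 2024) and Schell
(2023). They concern small perturbations in a fixed dimension. Uniqueness of the
sparse basis is studied in dictionary learning. Gribonval and Schnass (2009) and
Spielman et al.\ (2012) treat Bernoulli-type coefficient models, Wang et al.\
(2019) treat sharp local minima of the $\ell^1$ cost for a wider class of models,
and Cohen and Gillis (2018) give deterministic conditions. Those papers obtain
exact recovery from finite samples under their hypotheses, whereas we obtain
approximate recovery for an arbitrary law. Finally, the closest structural result
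is due to Aaronson and Nguyen (2014). They show that if a matrix maps a fraction
$n^{-O(1)}$ of $\{-1,1\}^n$ into $\{-1,1\}^n$, then, after $O(n^{1-\varepsilon})$
rows and columns are deleted, it is a bounded-rank perturbation of a matrix with
at most one nonzero entry per row. Their proof uses inverse Littlewood--Offord
theory. Ours is based on entropy and on a weighted notion of rank.

Section~2 fixes the notation, and Section~3 defines the two costs and a distance
between coordinate systems. Section~4 gives an example that limits what can be
true. The main results are stated in Section~5 and proved in Section~6 and the
Appendices. Section~7 discusses their meaning and their limitations.

\section{Notations and Terminology}

We write $[n]=\{1,\dots,n\}$, and $T^c$ is the complement of $T$ in $[n]$. The
subvector of $x$ indexed by $J$ is $x_J$. For a matrix $M$, the submatrix with
rows $R$ and columns $S$ is $M_{R,S}$, and $M_S$ consists of the columns $S$ and
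all rows. The coordinate subspace indexed by $T$ is $\R^T$, and $\Pi_T$ is the
orthogonal projection onto it. A square matrix is \emph{monomial} if each row and
each column has exactly one nonzero entry.

A basis is a matrix $B\in\GL$, and the coefficients of $X$ in it are $AX$, where
$A=B^{-1}$. A \emph{dictionary} is any subset $\Dict$ of $\GL$. Logarithms are
natural. The letter $C$ denotes absolute constants, and $C_\beta$ denotes
constants that depend only on $\beta$. Their values may change from line to line.

\section{Sparsity vs.\ Statistical Independence}

\subsection{Sparsity}
Let $\|x\|_0$ be the number of nonzero entries of $x$. A \emph{best sparsifying
basis} (BSB) in $\Dict$ is a minimizer of $\E\|B^{-1}X\|_0$ over $B\in\Dict$. We
put
\[
\theta_j=\Pr\{X_j\ne0\},\qquad \theta(S)=\sum_{j\in S}\theta_j,\qquad
m_\beta(X)=\#\{j:\theta_j>\beta\}.
\]
Thus $m_\beta(X)$ counts the coordinates that are not sparse at the level $\beta$.

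\subsection{Statistical Independence}
Let $\mu$ be the product of the marginal laws of $X$. The \emph{mutual
information} of the coordinates, also called total correlation, is the relative
entropy
\[
I(X)=\KL(\mathrm{law}(X)\,\|\,\mu)\in[0,\infty].
\]
This definition covers discrete, continuous and mixed laws. For a process with
finitely many values it equals $\sum_jH(X_j)-H(X)$. A \emph{least
statistically-dependent basis} (LSDB) in $\Dict$ is a minimizer of $I(B^{-1}X)$
over $B\in\Dict$.

We write $I(U;V)$ for the mutual information between two random objects. We use
the chain rule, data processing and Pinsker's inequality freely; see Cover and
Thomas (2006). In particular,
\begin{equation}\label{eq:split}
I(X)=I(X_J)+I(X_{J^c})+I(X_J;X_{J^c}),
\end{equation}
and $I(X)$ does not increase when a function is applied to each coordinate. For
probability measures $\nu,\nu_1,\nu_2$ and bounded $f$, Jensen's inequality gives
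\begin{align}
\int f\,d\nu&\le \KL(\nu\|\nu_1)+\log\int e^f\,d\nu_1,\label{eq:dv}\\
\KL(\nu\|\nu_1)+\KL(\nu\|\nu_2)&\ge-2\log\int\sqrt{d\nu_1\,d\nu_2}.\label{eq:aff}
\end{align}
The last integral is the \emph{affinity} of $\nu_1$ and $\nu_2$. It is
multiplicative for product measures, and it is at most $\sqrt{1-\delta^2}$ if the
two measures differ by $\delta$ on some event.

\subsection{Comparing Two Coordinate Systems}
Mutual information is unchanged when the coordinates are reordered, rescaled or
shifted. For random vectors $X,Y\in\R^n$ on the same probability space we
therefore define
\[
d(X,Y)=\inf\{\E\|Y-PX-c\|_0:\ P\text{ monomial},\ c\in\R^n\}.
\]
This is the expected number of coefficients on which $X$ and $Y$ disagree after
the best deterministic matching. Monomial matrices preserve $\|\cdot\|_0$, so $d$
is symmetric and satisfies the triangle inequality.

\section{A Two-Dimensional Counterexample and Its Powers}\label{sec:example}

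Let $\zeta$ be standard normal, and let $W=(W_1,W_2)$ equal
\[
(\zeta,0),\quad(0,1),\quad(1,1),\quad(0,0)
\qquad\text{with probabilities}\qquad
\tfrac1{20},\quad\tfrac1{10},\quad\tfrac1{10},\quad\tfrac34 .
\]
Let $X\in\R^{2N}$ consist of $N$ independent copies of $W$. Then $m_{1/3}(X)=0$
and $I(X)\le NH(W_2)\le N\log2$.

The forms $W_1$ and $W_1-W_2$ are nonzero with probability $3/20$. A nonzero form
in $W$ that is proportional to neither is nonzero with probability at least
$1/5$. Adding a nonzero form in the other copies makes the probability of zero
strictly smaller than $17/20$. Hence the BSB among all bases has the coefficients
$W_1$ and $W_1-W_2$ in each copy, up to order and scale. Each of its $2N$
coefficients has a continuous part of mass $1/20$.

Now let $Y=AX$ with $A$ invertible, and suppose that $N+1$ coordinates of $Y$
each involve some copy of $W_1$. With positive probability all copies are of the
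type $(\zeta,0)$. On that event these $N+1$ coordinates satisfy a fixed
nontrivial linear relation, and almost surely none of them is at an atom of its
law. This has probability zero under the product of the marginals, so
$I(Y)=\infty$. Consequently, if $I(Y)<\infty$, then at least $N$ coordinates of
$Y$ are discrete, and
\begin{equation}\label{eq:example}
d(B_{\rm BSB}^{-1}X,\,Y)\ge N/20\ge I(X)/20 .
\end{equation}
So the two criteria can disagree on a number of coefficients proportional to
$I(X)$. Moreover, the BSB of this process has infinite mutual information.

\section{General Sparse Processes}

In this section $X$ is an arbitrary random vector in $\R^n$.

\subsection{The LSDB among $\GL$}

\begin{theorem}\label{thm:ind}
There is an absolute constant $C$ with the following property. Let $A\in\GL$, and
suppose that
\[
K=I(X)+I(AX)+m_{1/2}(X)
\]
is finite. Then there are a monomial matrix $P$, a vector $c$ and a set
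$J\subset[n]$ such that
\[
\E\|AX-PX-c\|_0\le CK
\qquad\text{and}\qquad
\theta(J^c)+\rank(A-P)_J\le CK .
\]
\end{theorem}

\begin{remark}
The first bound has the right order however sparse the process is. Let $X$ have
$N\ell$ independent Bernoulli$(1/\ell)$ coordinates, $\ell\ge2$. In each of $N$
blocks of length $\ell$, replace the first coordinate by the sum of the block.
The sum has mean one, so its entropy is at most $2\log2$, and $K\le2N\log2$. It
takes each of the values $0,1,2$ with probability at least $1/6$, so
$d(X,AX)\ge N/6$. Rotations of a standard Gaussian vector show that the term
$m_{1/2}(X)$ cannot be dropped.
\end{remark}

\subsection{The BSB among $\GL$}

\begin{theorem}\label{thm:sp}
Let $0<\beta<1/2$, $A\in\GL$ and $c\in\R^n$, and suppose that $I(X)<\infty$. Put
\[
\Delta=\E\|AX-c\|_0-\E\|X\|_0,\qquad K=I(X)+\max(\Delta,0)+m_\beta(X).
\]
Then
\begin{equation}\label{eq:lower}
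\Delta\ge-\frac{I(X)}{\log(1/(2\beta))}-m_\beta(X),
\end{equation}
and there are a monomial matrix $P$ and a set $J\subset[n]$ such that
\[
\E\|AX-PX-c\|_0\le C_\beta K
\qquad\text{and}\qquad
\theta(J^c)+\rank(A-P)_J\le C_\beta K .
\]
\end{theorem}

\begin{remark}
The restriction $\beta<1/2$ is necessary. For two independent fair bits, the map
$(X_1,X_2)\mapsto(X_1-X_2,X_2)$ has $\Delta=I(X)=m_{1/2}(X)=0$, while
$d(X,AX)\ge1/4$.
\end{remark}

\subsection{Agreement of the BSB and the LSDB}

\begin{corollary}\label{cor:main}
Let $0<\beta<1/2$, let $\Dict\subset\GL$ be any dictionary, and put
\[
K_*=\inf_{B\in\Dict}\bigl[I(B^{-1}X)+m_\beta(B^{-1}X)\bigr].
\]
If $B_0$ is a BSB and $B_1$ is an LSDB in $\Dict$, then
\[
d(B_0^{-1}X,\,B_1^{-1}X)\le C_\beta K_* .
\]
Moreover, every LSDB $B_1$ in $\Dict$ satisfies
\[
\inf_c\E\|B_1^{-1}X-c\|_0\le\inf_{A\in\GL,\;c}\E\|AX-c\|_0+C_\beta K_* .
\]
\end{corollary}

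By \eqref{eq:example}, the first bound is sharp up to the constant for
$\beta=1/3$. The theorems also apply to bases that are only nearly optimal, so
the existence of minimizers is not an issue.

\begin{remark}
The spike process has $I(X)<1$. Its Householder LSDB is
$A=I_n-\frac2n\mathbf1\mathbf1^T$, for which $AX=X-\frac2n\mathbf 1$. Thus the
shift $c$ in Theorem~\ref{thm:ind} is needed.

B\'enichou and Saito close by asking about several spikes and about random
amplitudes. Place $k$ spikes, $1\le k\le n/3$, on a uniformly random $k$-subset.
Draw the amplitude at position $j$ independently from any law on
$\R\setminus\{0\}$, which may depend on $j$. With $h$ the binary entropy,
Stirling's bounds give
\[
I(X)=nh(k/n)-\log\binom nk\le\tfrac12\log(8k).
\]
So in every dictionary containing the standard basis, each BSB and each LSDB
reproduces the $k$ spikes, up to order, scale and shift, with $O(\log(2k))$ wrong
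coefficients on average.
\end{remark}

\section{Proofs of Theorems}

Both proofs have the same plan. We cut the rows of $A$ into two parts in an
arbitrary way, cut the columns to match, and show that the off-diagonal blocks
are small in a weighted rank. A lemma of linear algebra then produces $P$.
Finally, we count sign patterns to pass from small rank to few wrong
coefficients.

\subsection{A Weighted Rank}

Let the columns of $M$ be indexed by $Q\subset[n]$. Let $S\subset Q$ contain each
$j$ independently with probability $\theta_j$. Define
\[
\rho(M)=\min_{U\subset Q}\bigl[\theta(U)+\rank M_{Q\setminus U}\bigr],
\qquad r(M)=\E\rank M_S .
\]
Both functions are subadditive. Neither increases under multiplication on the
left by any matrix, or on the right by a diagonal matrix. Deleting a row or a
column lowers $\rho$ by at most one. For a diagonal matrix, $\rho$ is the
$\theta$-weight of the set of nonzero diagonal entries.

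\begin{lemma}\label{lem:rank}
Let $0<z<1$ and $0<t<1$.
\begin{enumerate}
\item[(a)] $r(M)\le\rho(M)\le2r(M)$.
\item[(b)] If $S$ contains each column $j$ independently with probability at
least $\theta_j$, then $\E z^{\rank M_S}\le e^{-(1-z)\rho(M)/2}$.
\item[(c)] If $R$ contains each row independently with probability at least $a$,
then $\E z^{\rank M_{R,Q}}\le(1-a(1-z))^{\rank M}$. The same holds for columns.
\item[(d)] Let $\xi$ have independent coordinates with
$q_j=\Pr\{\xi_j\ne0\}\le1/2$. Let $R$ contain each row with probability $1-t$ and
let $S$ contain column $j$ with probability $2q_j$, all independently. Then for
every vector $w$,
\[
\E\, t^{\|M\xi-w\|_0}\le\E\,2^{-\rank M_{R,S}} .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~A.

Call a pair $(T,J)$ of subsets of $[n]$ \emph{admissible} for $A$ if $|T|=|J|$
and both $A_{T,J}$ and $A_{T^c,J^c}$ are invertible. Empty matrices count as
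invertible. By the Laplace expansion of $\det A$, every $T$ belongs to an
admissible pair, and so does every $J$. If $(T,J)$ is admissible, then so is
$(T^c,J^c)$. To an admissible pair we attach the matrix
\begin{equation}\label{eq:M}
M=A_{T,J}^{-1}A_{T,J^c},
\end{equation}
with rows indexed by $J$ and columns by $J^c$. Note that
$\rho(M)=\rho(A_{T,J^c})$.

\begin{lemma}\label{lem:structure}
Let $A\in\GL$, and suppose that $\rho(A_{T,J^c})\le L$ for every admissible pair.
Then there are an admissible pair $(T,J)$ and a monomial matrix $P$ with
$P\R^J=\R^T$ such that
\[
\theta(J^c)+\rank(A-P)_J\le CL .
\]
\end{lemma}

The proof is in Appendix~B.

\subsection{Sign Patterns}

The sign of a vector is taken coordinatewise, with values in $\{-1,0,1\}$. The
first part of the next lemma says that a vector in a space of low dimension has
little entropy in its signs, compared with its number of nonzero entries. The
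second says that such signs cannot select many atypical coordinates of a nearly
independent vector.

\begin{lemma}\label{lem:sign}
Let $Z$ be a random vector, $\sigma=\sign Z$ and $w=\E\|Z\|_0$, and let $\Omega$
be a random object.
\begin{enumerate}
\item[(a)] If $Z$ lies almost surely in an affine subspace $F(\Omega)$, then for
$0<\varepsilon\le1$,
\[
H(\sigma\mid\Omega)\le\varepsilon w+\log(3/\varepsilon)\,\E\dim F(\Omega).
\]
\item[(b)] Let $V$ be a random vector of the same length as $Z$, with marginal
laws $\nu_i$. For fixed Borel sets $G_{i,1},G_{i,-1}$ and any $\eta>0$,
\[
\E\sum_{i:\,\sigma_i\ne0}
\bigl[\mathbf1\{V_i\in G_{i,\sigma_i}\}-\nu_i(G_{i,\sigma_i})\bigr]
\le\eta w+\frac{I(V)+I(V;\Omega)+H(\sigma\mid\Omega)}{8\eta}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~C.

\subsection{An Exchange Inequality}

In this subsection $Y=AX$ and $I(X)+I(Y)<\infty$. To treat discrete and
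continuous amplitudes together, put $\hX_j=X_j$ when $X_j$ is at an atom of its
law, and $\hX_j=*$ otherwise. Then $\hX$ takes countably many values. It carries
the same information as the affine subspace
\[
F_X=\{x\in\R^n:\ x_j=\hX_j\text{ whenever }\hX_j\ne*\},
\]
which contains $X$. For every $J$ this subspace is a product
$F_{X,J}\times F_{X,J^c}$. Almost surely $X_j=0$ implies $\hX_j=0$, so
\begin{equation}\label{eq:insupp}
F_{X,J}\subset\R^{\supp X_J}.
\end{equation}
Define $\hY$ and $F_Y$ in the same way.

\begin{lemma}\label{lem:exchange}
Let $(T,J)$ be admissible, with $M$ as in \eqref{eq:M}. Almost surely,
\begin{equation}\label{eq:flat}
F_{Y,T}=A_{T,J}\,(F_{X,J}+Mv)\qquad\text{for every }v\in F_{X,J^c}.
\end{equation}
Moreover, both $I(\hY_T;X_{J^c})$ and $I(Y_T;\hX_{J^c})$ are at most $I(X)+I(Y)$.
\end{lemma}

\begin{proof}
Fix a hyperplane $\{x:a\cdot x=b\}$ and an index $j$ with $a_j\neq0$. By Fubini's
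theorem, the set of points of the hyperplane whose $j$th coordinate is not an
atom of $X_j$ is $\mu$-null. The law of $X$ is absolutely continuous with respect
to $\mu$. Hence, almost surely, if $X$ lies in the hyperplane, then so does
$F_X$. Taking finite intersections gives the same for any fixed affine subspace.
The subspace $A^{-1}F_Y$ contains $X$ and takes countably many values, so
$F_X\subset A^{-1}F_Y$ almost surely. By symmetry, $AF_X=F_Y$.

Projection onto $\R^T$ gives $F_{Y,T}=A_{T,J}F_{X,J}+A_{T,J^c}F_{X,J^c}$, and
therefore $\dim F_{Y,T}\ge\dim F_{X,J}$. Likewise
$\dim F_{Y,T^c}\ge\dim F_{X,J^c}$. Since $\dim F_Y=\dim F_X$, both inequalities
are equalities. This proves \eqref{eq:flat}.

By \eqref{eq:flat} and its analogue for $(T^c,J^c)$, each of the pairs
\[
(\hY_T,\hX_{J^c}),\quad(\hY_{T^c},\hX_J),\quad(\hY_T,\hY_{T^c}),\quad
(\hX_J,\hX_{J^c})
\]
determines $\hX$ and is determined by it. For discrete $U,V$ let
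$\iota(U;V)=\log\frac{p(U,V)}{p(U)p(V)}$, where $p$ is the probability of the
realized value. The four pairs have the same joint probability, so almost surely
\[
\iota(\hY_T;\hX_{J^c})+\iota(\hY_{T^c};\hX_J)
=\iota(\hY_T;\hY_{T^c})+\iota(\hX_J;\hX_{J^c}).
\]
The negative part of each term is integrable. We may thus take expectations, even
if the entropies are infinite, and obtain
\begin{equation}\label{eq:exch}
I(\hY_T;\hX_{J^c})\le I(\hY_T;\hY_{T^c})+I(\hX_J;\hX_{J^c}).
\end{equation}

Given $\hX_{J^c}$, the variables $\hY_T$ and $\hX_J$ determine each other. So
$I(\hY_T;X_{J^c}\mid\hX_{J^c})=I(\hX_J;X_{J^c}\mid\hX_{J^c})$. Adding this to
\eqref{eq:exch} gives
\[
I(\hY_T;X_{J^c})\le I(\hY_T;\hY_{T^c})+I(\hX_J;X_{J^c})\le I(Y)+I(X).
\]
Given $\hY_T$, the variables $\hX_{J^c}$ and $\hY_{T^c}$ determine each other. In
the same way,
\[
I(Y_T;\hX_{J^c})\le I(Y_T;\hY_{T^c})+I(\hX_J;\hX_{J^c})\le I(Y)+I(X).\qedhere
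\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ind}}

Put $Y=AX$ and $D=\{j:\theta_j>1/2\}$, so that $|D|\le K$.

\medskip\noindent\emph{Step 1: the off-diagonal blocks.}
Fix an admissible pair $(T,J)$ and its matrix $M$. Let $O=\hX_J+MX_{J^c}$, with
the convention $*+x=*$. By \eqref{eq:flat} with $v=X_{J^c}$, the variable $O$ is a
function of $\hY_T$. Hence it is discrete, with mass function $p$ say, and
$I(O;X_{J^c})\le K$.

Let $\xi$ and $\xi'$ be independent with law $\mu$, and let $\mu'$ be the law of
$\xi_{J^c}$. Let $q(\cdot\mid v)$ be the mass function of $\widehat\xi_J+Mv$. We
compare the law of $(O,X_{J^c})$ with two measures. Its relative entropy with
respect to $p(o)\mu'(dv)$ is $I(O;X_{J^c})+I(X_{J^c})\le2K$. Its relative entropy
with respect to $q(o\mid v)\mu'(dv)$ is at most $I(X)\le K$, by data processing.
By \eqref{eq:aff} and the Cauchy--Schwarz inequality,
\[
e^{-3K}\le\Bigl(\sum_o\sqrt{p(o)}\int\sqrt{q(o\mid v)}\,\mu'(dv)\Bigr)^2
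\le\iint\sum_o\sqrt{q(o\mid v)\,q(o\mid v')}\;\mu'(dv)\,\mu'(dv'),
\]
where $o$ ranges over the support of $p$.

The last sum is at most the affinity of two product measures. For $j\notin D$ and
$x>0$, the laws of $\hX_j$ and $\hX_j+x$ differ on $(-\infty,0]$ by at least
$\Pr\{X_j=0\}\ge1/2$. So two distinct translates of the law of $\hX_j$ have
affinity at most $t=\sqrt3/2$. Therefore
\[
e^{-3K}\le\E\,t^{\|M_{J\setminus D,J^c}(\xi_{J^c}-\xi'_{J^c})\|_0}.
\]
Let $M'$ be $M$ with the rows and columns in $D$ deleted. Condition on $\xi'$ and
$\xi_D$, and apply parts (d), (c) and (b) of Lemma~\ref{lem:rank} in this order.
The right-hand side is then at most $e^{-(1-t)\rho(M')/4}$. Hence
$\rho(M')\le90K$ and $\rho(M)\le91K$.

Lemma~\ref{lem:structure} now applies. From here on, $(T,J)$ and $P$ are those
that it provides, and $k=\rank(A-P)_J$. We have $\theta(J^c)+k\le CK$, which is
the second assertion of the theorem.

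\medskip\noindent\emph{Step 2: the rows in $T$.}
Remove from $T$ the rows whose nonzero entry in $P$ lies in a column of $D$. They
contribute at most $K$ errors, whatever $c$ is. Call the remaining set $T_1$, and
put $V=(PX)_{T_1}$. For $i\in T_1$ let
\[
u_i=\Pr\{V_i<0\}+\tfrac12\Pr\{V_i=0\}\in[\tfrac14,\tfrac34],
\]
and choose $c_i$ with $\Pr\{Y_i<c_i\}\le u_i$ and $\Pr\{Y_i>c_i\}\le1-u_i$. Let
$Z=Y_{T_1}-V-c_{T_1}$, $\sigma=\sign Z$ and $w=\E\|Z\|_0$.

If $\sigma_i=1$, then $V_i<0$ or $Y_i>c_i$. If $\sigma_i=-1$, then $V_i>0$ or
$Y_i<c_i$. In each case the unconditional probabilities of the two alternatives
add up to at most $1-\frac12\Pr\{V_i=0\}\le\frac34$. Take $\Omega=\hX_{J^c}$. By
\eqref{eq:split} and Lemma~\ref{lem:exchange},
\[
I(V)+I(V;\Omega)+I(Y_{T_1})+I(Y_{T_1};\Omega)\le2K .
\]
Apply Lemma~\ref{lem:sign}(b) with $\eta=1/32$ to $V$ and to $Y_{T_1}$, and add
the results. This gives
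\[
\tfrac14w\le\tfrac1{16}w+8K+8H(\sigma\mid\Omega).
\]
Now $Z=(A-P)_{T_1,J}X_J+A_{T_1,J^c}X_{J^c}-c_{T_1}$ lies in an affine subspace
determined by $\Omega$, of dimension at most $k+\dim F_{X,J^c}$. By
\eqref{eq:insupp}, the mean dimension is at most $k+\theta(J^c)\le CK$.
Lemma~\ref{lem:sign}(a) with $\varepsilon=1/128$ gives
$8H(\sigma\mid\Omega)\le w/16+CK$. Hence $w\le CK$.

\medskip\noindent\emph{Step 3: the rows in $T^c$.}
For $i\in T^c$ let $c_i$ be a median of $Y_i$, and put
$\tau_i=\Pr\{Y_i\ne c_i\}$. Since $\E\|(PX)_{T^c}\|_0=\theta(J^c)\le CK$, it
remains to prove
\begin{equation}\label{eq:tau}
\sum_{i\in T^c}\tau_i\le CK .
\end{equation}

Let $\varphi(x)=x\log(e/x)$. On $[0,1]$ this function is increasing and concave,
and $\max(x,h(x))\le\varphi(x)\le1$. Each nonzero sign of $Y_i-c_i$ has
probability at most $\min(1/2,\tau_i)$. Therefore
\begin{equation}\label{eq:signent}
H(\sign(Y_i-c_i))\ge\tau_i\max(\log2,\log(1/\tau_i))\ge\varphi(\tau_i)/3 .
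\end{equation}

List the numbers $\tau_i$, $i\in T^c$, as $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$, and
the numbers $\theta_j$, $j\in J^c$, as $\theta_{(1)}\ge\theta_{(2)}\ge\cdots$. The
two lists have the same length. Fix $b\le|T^c|$. Let $T'\subset T^c$ consist of
the $b$ rows that give $\tau_{(1)},\dots,\tau_{(b)}$, and choose $J'$ so that
$(T',J')$ is admissible. The columns of $A_{T',J'}$ are independent and
$P_{T^c,J}=0$, so $|J'\cap J|\le\rank A_{T^c,J}\le k$. Consequently
\begin{equation}\label{eq:Jprime}
\sum_{j\in J'}\varphi(\theta_j)\le k+\sum_{l\le b}\varphi(\theta_{(l)}).
\end{equation}

Let $\sigma'=\sign(Y_{T'}-c_{T'})$ and
$\Omega'=(\hX_{(J')^c},\supp X_{J'})$. By \eqref{eq:flat} and \eqref{eq:insupp},
$Y_{T'}$ lies in an affine subspace of dimension $\|X_{J'}\|_0$ that is determined
by $\Omega'$. We use \eqref{eq:signent}, Lemma~\ref{lem:exchange}, and
Lemma~\ref{lem:sign}(a) with $\varepsilon=1/6$:
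\begin{align*}
\frac13\sum_{l\le b}\varphi(\tau_{(l)})
&\le I(Y)+H(\sigma')\\
&\le I(Y)+I(Y_{T'};\hX_{(J')^c})+H(\supp X_{J'})+H(\sigma'\mid\Omega')\\
&\le2K+\sum_{j\in J'}\varphi(\theta_j)+\frac16\sum_{l\le b}\tau_{(l)}
+\theta(J')\log18 .
\end{align*}
Since $x\le\varphi(x)$ and $1+\log18<4$, this and \eqref{eq:Jprime} give
\[
\sum_{l\le b}\bigl[\varphi(\tau_{(l)})-24\varphi(\theta_{(l)})\bigr]\le CK
\qquad\text{for every }b .
\]
The weights $\omega_l=1/\log(e/\tau_{(l)})$, with $\omega_l=0$ if $\tau_{(l)}=0$,
are nonincreasing and lie in $[0,1]$. Summation by parts yields
\[
\sum_l\tau_{(l)}\le24\sum_l\omega_l\varphi(\theta_{(l)})+CK .
\]
By concavity, $\varphi(x)\le y+x\log(1/y)$ for $0<y\le1$. The choice
$y=\tau_{(l)}/48$ gives
$\omega_l\varphi(\theta_{(l)})\le\tau_{(l)}/48+4\theta_{(l)}$. Thus
$\frac12\sum_l\tau_{(l)}\le96\,\theta(J^c)+CK$. This proves \eqref{eq:tau} and
the theorem. \qed

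\subsection{Proof of Theorem~\ref{thm:sp}}

Put $t=2\beta$ and $D=\{j:\theta_j>\beta\}$, and let $\xi$ have law $\mu$.

\medskip\noindent\emph{Step 1: an exponential inequality.}
Fix an admissible pair $(T,J)$ and its matrix $M$. Let $M'$ be $M$ with the
columns in $D$ deleted. We claim that
\begin{equation}\label{eq:exp}
\E\,t^{\|A\xi-c\|_0-\|\xi_{D^c}\|_0}\le e^{-\kappa\rho(M')},
\qquad\kappa=\frac{t(1-t)^2}{4(1+t)} .
\end{equation}
For $j\notin D$ put $z_j=1-\theta_j+\theta_j/t$. Weighting $\mu$ by
$t^{-\|x_{D^c}\|_0}/\prod z_j$ gives a product probability measure. Under it,
coordinate $j\notin D$ is nonzero with probability $q_j=\theta_j/(tz_j)$, and
$q_j\le1/2$ because $\theta_j\le t(1-\theta_j)$. Condition on the coordinates in
$D$ and apply Lemma~\ref{lem:rank}(d). The left-hand side of \eqref{eq:exp} is at
most
\begin{equation}\label{eq:tilted}
\Bigl(\prod_{j\notin D}z_j\Bigr)\,\E\,2^{-\rank A_{R,S}},
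\end{equation}
where $R$ contains each row with probability $1-t$ and $S\subset D^c$ contains
$j$ with probability $2q_j$.

Fix $S$ and put $g(S)=\rank M_{J\setminus S,\,S\setminus J}$. Then
\[
\rank A_S=|S|,\qquad \rank A_{T,S}=|S\cap J|+g(S),\qquad
\rank A_{T^c,S}\ge|S\setminus J| .
\]
Choose a basis among the rows of $A_{T,S}$ and one among the rows of $A_{T^c,S}$.
Extend the first, using members of the second, to a basis $\Gamma$ of $\R^S$. At
least $g(S)$ members of the second remain. Let $\Gamma'$ consist of $g(S)$ of
them, and let $N$ be the matrix that expresses them in the basis $\Gamma$. Then
$\rank N=g(S)$, and
\[
\rank A_{R,S}\ge|R\cap\Gamma|+\rank N_{R\cap\Gamma',\,\Gamma\setminus R}.
\]
The factor $2^{-|R\cap\Gamma|}$ has mean $((1+t)/2)^{|S|}$. After weighting by
it, the rows are still independent, and each member of $\Gamma$ lies outside $R$
with probability $2t/(1+t)$. Apply Lemma~\ref{lem:rank}(c) to the rows of $N$ and
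then to its columns. We obtain
\[
\E_R\,2^{-\rank A_{R,S}}\le\Bigl(\frac{1+t}2\Bigr)^{|S|}
\Bigl(1-\frac{t(1-t)}{1+t}\Bigr)^{g(S)} .
\]

Since $z_j(1-q_j(1-t))=1$, the function $(\prod z_j)((1+t)/2)^{|S|}$ is a
probability density for $S$. Under the new law, $S$ contains each $j\notin D$
independently with probability $\theta_j(1+t)/t$, which lies between $\theta_j$
and $(1+t)/2$. So \eqref{eq:tilted} is at most the mean of
$(1-t(1-t)/(1+t))^{g(S)}$ under this law. Apply Lemma~\ref{lem:rank}(c), with
$a=(1-t)/2$, to the rows $J\setminus S$. Then apply Lemma~\ref{lem:rank}(b) to the
columns $S\setminus J$, which are independent of these rows. This proves
\eqref{eq:exp}.

By \eqref{eq:dv} with $f(x)=\log(1/t)\,(\|x_{D^c}\|_0-\|Ax-c\|_0)$, we get
\[
0\le\kappa\rho(M')\le I(X)+\log(1/t)\,(\Delta+|D|).
\]
This proves \eqref{eq:lower}. It also shows that
$\rho(M)\le\rho(M')+|D|\le C_\beta K$ for every admissible pair. From here on,
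$(T,J)$ and $P$ are given by Lemma~\ref{lem:structure}. With $k=\rank(A-P)_J$ we
have $\theta(J^c)+k\le C_\beta K$.

\medskip\noindent\emph{Step 2: the error cannot hide in the support of $PX$.}
Put $Z=AX-c-PX$, $V=(PX)_T$ and $\Omega=X_{J^c}$. Given $\Omega$, the vector $Z_T$
lies in an affine subspace of dimension at most $k$. Also
$I(V)+I(V;\Omega)\le I(X)$ by \eqref{eq:split}. Apply Lemma~\ref{lem:sign} to
$Z_T$ with
\[
G_{i,\pm1}=\R\setminus\{0\},\qquad\eta=(1-2\beta)/8,\qquad\varepsilon=8\eta^2 .
\]
All but at most $|D|$ of the $V_i$ are nonzero with probability at most $\beta$,
so
\[
\E|\supp Z_T\cap\supp V|\le(\beta+2\eta)\,\E\|Z_T\|_0+C_\beta K .
\]
Outside $T$, the supports of $Z$ and $PX$ overlap in at most $\theta(J^c)$ places
on average. For every realization,
\[
\|AX-c\|_0\ge\|X\|_0+\|Z\|_0-2|\supp Z\cap\supp PX| .
\]
Taking expectations gives
$\Delta\ge\frac12(1-2\beta)\,\E\|Z\|_0-C_\beta K$. Hence
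$\E\|Z\|_0\le C_\beta K$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

Take $B\in\Dict$ for which $X'=B^{-1}X$ has $K=I(X')+m_\beta(X')<\infty$. An LSDB
satisfies $I(B_1^{-1}X)\le I(X')$, so Theorem~\ref{thm:ind}, applied to $X'$ and
$A=B_1^{-1}B$, gives $d(X',B_1^{-1}X)\le CK$. A BSB satisfies
$\E\|B_0^{-1}X\|_0\le\E\|X'\|_0$, so Theorem~\ref{thm:sp} with $c=0$ gives
$d(X',B_0^{-1}X)\le C_\beta K$. The triangle inequality gives the first bound with
$K$ in place of $K_*$. Next,
\[
\inf_c\E\|B_1^{-1}X-c\|_0\le\E\|X'\|_0+CK,
\]
while \eqref{eq:lower} gives $\E\|X'\|_0\le\E\|AX-c\|_0+C_\beta K$ for all
$A\in\GL$ and all $c$. Taking the infimum over $B$ finishes the proof. \qed

\section{Discussion}

For the $\ell^0$ cost, one basis that is both sparse and nearly independent is
enough to make the two criteria nearly agree. The price of dependence is linear:
each nat of mutual information allows a bounded number of wrong coefficients, in
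any dimension. The dense least dependent bases of the spike process fit this
picture. Under our hypotheses an LSDB can be dense only through a constant
offset, apart from $O(K_*)$ coefficients.

The relation between the two \emph{costs} goes in one direction only. By
Corollary~\ref{cor:main}, minimizing dependence and then recentering also
minimizes the sparsity cost up to $O(K_*)$. By Section~\ref{sec:example},
minimizing the sparsity cost may make the mutual information infinite, even in
two dimensions.

The results have several limitations. The constants produced by the proofs are
large, and we have not tried to reduce them. The bounds carry information only
when $K_*$ is small compared with the expected number of nonzero coefficients,
and we do not claim that natural images satisfy this condition. We have also
worked with exact zeros and with the law of the process. Additive noise, the
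$\ell^p$ costs with $p>0$, overcomplete dictionaries and finite samples are not
covered. The case of noise seems the most interesting, since it calls for a
version of Lemma~\ref{lem:structure} in which rank is replaced by a measure of
the singular values.

\section*{References}
\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aaronson, S. and Nguyen, H. (2014). Near invariance of the hypercube,
arXiv:1409.7447.

Bell, A.~J. and Sejnowski, T.~J. (1997). The `independent components' of natural
scenes are edge filters, \emph{Vision Research}, \textbf{37}, 3327--3338.

Bellare, M., Coppersmith, D., H{\aa}stad, J., Kiwi, M., and Sudan, M. (1996).
Linearity testing in characteristic two, \emph{IEEE Trans. Inform. Theory},
\textbf{42}, 1781--1795.

B\'enichou, B. and Saito, N. (2001). Sparsity vs.\ statistical independence in
adaptive signal representations: A case study of the spike process,
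arXiv:math/0104083.

Blum, M., Luby, M., and Rubinfeld, R. (1993). Self-testing/correcting with
applications to numerical problems, \emph{J. Comput. System Sci.}, \textbf{47},
549--595.

Cohen, J.~E. and Gillis, N. (2018). Identifiability of complete dictionary
learning, arXiv:1808.08765.

Comon, P. (1994). Independent component analysis, a new concept?
\emph{Signal Processing}, \textbf{36}, 287--314.

Cover, T.~M. and Thomas, J.~A. (2006). \emph{Elements of Information Theory},
2nd ed., Wiley.

Daubechies, I. et al.\ (2009). Independent component analysis for brain fMRI does
not select for independence, \emph{Proc. Natl. Acad. Sci. USA}, \textbf{106},
10415--10422.

Gribonval, R. and Schnass, K. (2009). Dictionary identification: Sparse
matrix-factorisation via $\ell_1$-minimisation, arXiv:0904.4774.

Karger, D.~R. (1998). Random sampling and greedy sparsification for matroid
optimization problems, \emph{Math. Programming}, \textbf{82}, 41--81.

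Mahvari, M.~M. and Kramer, G. (2022). Stability of Bernstein's theorem and soft
doubling for vector Gaussian channels, arXiv:2212.04484.

Mahvari, M.~M. and Kramer, G. (2024). Stability of the Ghurye--Olkin
characterization of vector Gaussian distributions, arXiv:2405.01707.

Odlyzko, A.~M. (1988). On subspaces spanned by random selections of $\pm1$
vectors, \emph{J. Combin. Theory Ser. A}, \textbf{47}, 124--133.

Olshausen, B.~A. and Field, D.~J. (1996). Emergence of simple-cell receptive
field properties by learning a sparse code for natural images, \emph{Nature},
\textbf{381}, 607--609.

Saito, N. (2001). The generalized spike process, sparsity, and statistical
independence, arXiv:math/0110103.

Schell, A. (2023). A robustness analysis of blind source separation,
arXiv:2303.10104.

Spielman, D.~A., Wang, H., and Wright, J. (2012). Exact recovery of sparsely-used
dictionaries, \emph{Proc. 25th Conference on Learning Theory}.

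Wang, Y., Wu, S., and Yu, B. (2019). Unique sharp local minimum in
$\ell_1$-minimization complete dictionary learning, arXiv:1902.08380.

Zaslavsky, T. (1975). Facing up to arrangements, \emph{Mem. Amer. Math. Soc.},
no.~154.
\endgroup

\appendix

\section{Proof of Lemma~\ref{lem:rank}}

Part (a) is a weighted form of the sampling lemma for matroids; see Karger
(1998). Part (d) rests on an observation of Odlyzko (1988).

(a) For every $U$ we have $\rank M_S\le|S\cap U|+\rank M_{Q\setminus U}$, so
$r\le\rho$. Conversely, let $U(S)$ be the set of columns outside the span of
$M_S$. Then $\rho(M)\le\theta(U(S))+\rank M_S$. Also
\[
\E\,\theta(U(S))\le\sum_j\theta_j
\Pr\{\text{column }j\notin\spn M_{S\setminus\{j\}}\}
=\E\,\#\{j\in S:\text{column }j\notin\spn M_{S\setminus\{j\}}\}.
\]
The columns counted on the right are linearly independent, so this is at most
$r(M)$.

(b) By monotonicity we may assume that the probabilities equal $\theta_j$. Let $U$
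be the set of $j$ such that column $j$ is outside the span of the columns of $S$
that precede it. Then $\rank M_S=|S\cap U|$ and
$\rho(M)\le\theta(U)+\rank M_S$. Whether $j\in U$ is decided by the part of $S$
before $j$. Put $u=\sqrt z$. Since $1-\theta_j(1-u)\le e^{-(1-u)\theta_j}$,
revealing $S$ in order shows that
\[
\E\bigl[u^{\rank M_S}e^{(1-u)\theta(U)}\bigr]\le1 .
\]
Since $u\le e^{-(1-u)}$, we have
$z^{\rank M_S}\le u^{\rank M_S}e^{(1-u)\theta(U)}e^{-(1-u)\rho(M)}$. Finally,
$1-u\ge(1-z)/2$.

(c) Fix a basis among the rows. The rank of $M_{R,Q}$ is at least the number of
members of this basis that lie in $R$.

(d) We may write $\xi_j=\mathbf1\{j\in S\}\,\epsilon_j\zeta_j$, where the
$\epsilon_j$ are fair bits, the $\zeta_j$ are nonzero, and all variables are
independent. For every vector $v$ we have $t^{\|v\|_0}=\Pr\{v_R=0\}$. Given $R$,
$S$ and $\zeta$, the condition $(M\xi-w)_R=0$ is a linear system of rank
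$\rank M_{R,S}$ in the bits. Fix the bits outside a column basis. At most one
choice of the remaining bits solves the system, so it holds with probability at
most $2^{-\rank M_{R,S}}$. \qed

\section{Proof of Lemma~\ref{lem:structure}}

We write $\oplus$ for the symmetric difference of sets and for addition modulo
two. We use the linearity test of Blum et al.\ (1993), in the following form due
to Bellare et al.\ (1996). Let $f$ be a $\{0,1\}$-valued function of subsets of
$[n]$, and let $T,T'$ be independent uniform subsets. If
$f(T\oplus T')\ne f(T)\oplus f(T')$ has probability at most $\delta$, then there
is $Q\subset[n]$ such that $f(T)$ differs from $\chi_Q(T)=|T\cap Q|\bmod2$ with
probability at most $\delta$.

\medskip\noindent\emph{Step 1: assigning a row to each column.}
For every $T$ choose $J(T)$ so that $(T,J(T))$ is admissible and
$J(T^c)=J(T)^c$. Since
$\Pi_TA-A\Pi_J=\Pi_TA\Pi_{J^c}-\Pi_{T^c}A\Pi_J$, we have
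\begin{equation}\label{eq:comm}
\rho(\Pi_TA-A\Pi_{J(T)})\le2L .
\end{equation}
For $J=J(T)$ and $J'=J(T')$,
\[
\Pi_T\Pi_{T'}A-A\Pi_J\Pi_{J'}
=\Pi_T(\Pi_{T'}A-A\Pi_{J'})+(\Pi_TA-A\Pi_J)\Pi_{J'},
\]
and this matrix has weighted rank at most $4L$. Compare it with \eqref{eq:comm}
for $T\cap T'$, and multiply on the left by $A^{-1}$. The result is diagonal, so
\[
\theta\bigl(J(T\cap T')\oplus(J(T)\cap J(T'))\bigr)\le6L .
\]
The same argument with the matrices $I_n-2\Pi_T$ in place of $\Pi_T$ gives
\[
\theta\bigl(J(T\oplus T')\oplus J(T)\oplus J(T')\bigr)\le6L .
\]

Let $f_j(T)=\mathbf1\{j\in J(T)\}$. For independent uniform $T,T',T''$, let
$\delta_j$ be the sum of the failure probabilities of the two identities
\[
f_j(T\oplus T')=f_j(T)\oplus f_j(T'),\qquad
f_j((T\cap T')\oplus T'')=f_j(T)f_j(T')\oplus f_j(T'').
\]
The bounds above give $\sum_j\theta_j\delta_j\le18L$.

Suppose that $\delta_j<1/40$, and take $Q$ from the linearity test. The function
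$f_j$ has mean $1/2$, so $Q$ is not empty. Each of the four arguments in the
second identity is uniform. Hence $\chi_Q$ violates that identity with
probability at most $5\delta_j<1/8$. For $\chi_Q$ the identity reads
$\chi_Q(T\cap T')=\chi_Q(T)\chi_Q(T')$. If $|Q|\ge2$, then $T\cap Q$ is nonempty
and of even size with probability at least $1/4$, and in that case the identity
fails with conditional probability $1/2$. Therefore $|Q|=1$.

It follows that every $j$ has a row $\pi(j)$ with
$\Pr\{f_j(T)\ne\mathbf1\{\pi(j)\in T\}\}\le40\delta_j$. If $\delta_j\ge1/40$, any
row will do. Hence $\E\,\theta(J(T)\oplus\pi^{-1}(T))\le720L$, and
\begin{equation}\label{eq:NT}
\E\,r(N_T)\le L',\qquad\text{where }N_T=\Pi_{T^c}A\,\Pi_{\pi^{-1}(T)}
\text{ and }L'=721L .
\end{equation}

\medskip\noindent\emph{Step 2: finding the entries.}
Let $a_j$ be the columns of $A$. Let $T$ be uniform, and independently let $S$
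contain each $j$ with probability $\theta_j$. Put
\[
\Lambda=\spn\{\Pi_{T^c}a_j:\ j\in S,\ \pi(j)\in T\}.
\]
By \eqref{eq:NT}, $\E\dim\Lambda\le L'$. For each $j$ with $i=\pi(j)\notin T$,
write
\begin{equation}\label{eq:decomp}
a_j=p_je_i+\Pi_Ta_j+\lambda_j+\gamma_j,
\end{equation}
where $p_j\in\R$, $\lambda_j\in\Lambda$, and $\gamma_j$ is the component of
$\Pi_{T^c}a_j$ orthogonal to $\Lambda+\R e_i$. Let $G$ be the matrix with these
columns $\gamma_j$. We claim that $\E\,r(G)\le L'$.

For any row $i$, let $g_i$ be the dimension of
$\spn\{a_j:j\in S,\ \pi(j)=i\}$ modulo
\[
\R^{T\cup\{i\}}+\spn\{a_l:\ l\in S,\ \pi(l)\in T\setminus\{i\}\}.
\]
If $i\notin T$, then $g_i=\rank G_{S\cap\pi^{-1}(i)}$, and the matrix
$G_{\pi^{-1}(i)}$ does not depend on $S\cap\pi^{-1}(i)$. Subadditivity of $r$
therefore gives $\E\,r(G)\le\E\sum_{i\notin T}g_i$. The number $g_i$ does not
depend on whether $i\in T$, so this equals $\E\sum_{i\in T}g_i$. For $i\in T$,
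$g_i$ is the dimension that $\Lambda$ loses when the generators with $\pi(j)=i$
are removed. If these groups of generators are added one at a time, group $i$
raises the dimension by at least $g_i$. Thus $\sum_{i\in T}g_i\le\dim\Lambda$,
which proves the claim.

By \eqref{eq:decomp}, the matrix with columns $a_j-p_je_{\pi(j)}$,
$\pi(j)\notin T$, has $r$ at most $r(N_{T^c})+\dim\Lambda+r(G)$. This has mean at
most $3L'$. Repeat the construction with $T^c$ in place of $T$ to define the
remaining $p_j$. For some realization, the matrix $P_0$ with columns
$p_je_{\pi(j)}$ satisfies $r(A-P_0)\le6L'$. By Lemma~\ref{lem:rank}(a),
$\rho(A-P_0)\le12L'$.

\medskip\noindent\emph{Step 3: making the matrix monomial.}
Choose $J$ with $\theta(J^c)+k\le12L'$, where $k=\rank(A-P_0)_J$. Choose $T$ so
that $(T,J)$ is admissible. Then $(P_0)_{T,J}$ has rank at least $|J|-k$. So at
least $|J|-k$ columns of $P_0$ in $J$ have their nonzero entries in distinct rows
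of $T$. Keep these columns, and complete them to a monomial matrix $P$ with
$P\R^J=\R^T$. Then $\rank(A-P)_J\le2k$, and
$\theta(J^c)+\rank(A-P)_J\le24L'$. \qed

\section{Proof of Lemma~\ref{lem:sign}}

(a) We use a weighted form of the deletion--restriction count for hyperplane
arrangements; see Zaslavsky (1975). Put $t=e^{-\varepsilon}$ and
$a=(1+t)/(1-t)$, so that $a\le1+2/\varepsilon\le3/\varepsilon$. Given $l$ affine
functions on an affine space $F$, let $\Sigma_l(F)$ be the sum of $t^{\|s\|_0}$
over the sign vectors $s$ that they realize. We show by induction on $l$ that
$\Sigma_l(F)\le a^{\dim F}$.

This is clear for $l=0$. If the last function is constant on $F$, then
$\Sigma_l(F)\le\Sigma_{l-1}(F)$. Otherwise its zero set $F'$ is a hyperplane of
$F$. Each sign vector of the first $l-1$ functions is realized on a convex set.
If this set misses $F'$, the sign vector has one extension, with extra weight
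$t$. If it meets $F'$, the extensions have total extra weight at most $1+2t$. With
$k=\dim F$, it follows that
\[
\Sigma_l(F)\le t\,\Sigma_{l-1}(F)+(1+t)\,\Sigma_{l-1}(F')
\le ta^k+(1+t)a^{k-1}=a^k .
\]
Now condition on $\Omega$, and compare the law of $\sigma$ with the probability
proportional to $t^{\|s\|_0}$ on the sign vectors of $F(\Omega)$. Nonnegativity of
relative entropy gives
$H(\sigma\mid\Omega)\le\varepsilon w+(\log a)\,\E\dim F(\Omega)$.

(b) Let $d_i=\KL(\mathrm{law}(V_i\mid\sigma)\,\|\,\nu_i)$. By Pinsker's
inequality, every Borel set $G$ satisfies
\[
\Pr\{V_i\in G\mid\sigma\}-\nu_i(G)\le\sqrt{d_i/2}\le\eta+\frac{d_i}{8\eta}.
\]
Relative entropy with respect to a product measure is at least the sum of the
relative entropies of the marginals. Therefore
\[
\E\sum_id_i\le\E\,\KL\Bigl(\mathrm{law}(V\mid\sigma)\,\Big\|\,\bigotimes_i\nu_i\Bigr)
=I(V)+I(V;\sigma)\le I(V)+I(V;\Omega)+H(\sigma\mid\Omega).
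\]
Sum the first inequality, with $G=G_{i,\sigma_i}$, over the indices with
$\sigma_i\ne0$, and take expectations. \qed

\end{document}
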